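# Quantum Multiple Access Wiretap Channel: On the One-Shot Cost of Protecting Every Message

Claude

*Autonomous unpublished manuscript*

*Abstract—* One-shot inner bounds for the classical-quantum multiple access wiretap channel (CQ-MA-WTC) control error and leakage on average over the messages, or rely on large amounts of pre-shared randomness. We determine what it costs to protect every message tuple. A sender pays by giving up message bits or by pre-sharing public random bits with the receiver, independently of the other senders.

For a fixed number of senders with $R$-bit messages, passing from average error $\epsilon$ to worst-case error $\epsilon'$ costs every pair of senders $\log\frac{R}{\epsilon'\log(\epsilon'/\epsilon)}\pm O(1)$ bits on the worst channel. This holds for large $R$ and $2^{-R/10}\le\epsilon\le\epsilon'/2\le1/100$. For fixed errors in this range, $K$ senders, and large $R\ge10\log K$, the mean cost per sender is $\log K+\frac12\log R$, up to $O(\log\log KR)$. If $K$ is unrestricted and nothing is pre-shared, a code carrying $A$ bits is guaranteed to keep order $\sqrt A$ of them and no more, again for fixed small errors. Our upper bounds hold for all classical-quantum channels. Our lower bounds use classical channels that depend on $K$, $R$ and $\epsilon$.

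*Keywords—Quantum Channel; Multiple Access Channel; Semantic Secrecy; One-Shot Lower Bound; Shared Randomness*

## I. INTRODUCTION

The study of quantum multiple access channels began with Winter [2]. In the one-shot setting, Sen [3] constructed a simultaneous decoder; see [4] for a recent treatment. Chakraborty, Nema and Sen [5] added secrecy.

Aghaee and Akhbari [1] study the CQ-MA-WTC with position-based codes, following Wilde's single-sender scheme [6]. Each sender pre-shares an exponentially long random table with the receiver and the eavesdropper, so all message pairs perform equally well. They also propose a point-to-point quantum wiretap channel with multiple messages (PP-QWTC) as a dual of the CQ-MA-WTC. For this dual, they phrase secrecy as a requirement on all message pairs [1, Eq. (4)].

It is natural to try to improve these results by removing the tables while still protecting every pair. For the PP-QWTC this costs one bit: fix the tables and discard the worse half of the pairs. Separate senders can only discard whole rows and columns of the array of pairs.

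Dueck [7] showed that this obstacle can reduce the capacity region when the encoders are deterministic. Cai [8] showed that private randomness restores the region. Related results cover entangled senders [9] and cooperating senders [10]. For memoryless classical multiple access wiretap channels, secrecy of every pair is obtained asymptotically in [11], [12]. Average and worst-case secrecy are compared in [13] for one sender and an eavesdropper who chooses her channel.

The usual quantitative tool is the sampling argument of Ahlswede [14] and Newman [15]. For $K$ senders with $R$-bit messages, and fixed $K$ and errors, it lets all but one sender pay $\log R+O(1)$ bits. We know of no earlier lower bound showing that stochastic encoders must pay an amount that grows with $R$.

We prove such lower bounds, together with conversions that match them. For fixed $K$ and fixed small errors, the optimal total cost on the worst channel is $\frac K2\log R+O(1)$. Thus the sampling argument is optimal for two senders and suboptimal for three or more. The two-sender lower bound holds even though the receiver is noiseless and the eavesdropper sees a single bit. It implies that the region of [1] cannot hold for every message pair with bounded pre-shared randomness, whatever constant is subtracted. We also determine the dependence on the errors and, up to a doubly logarithmic term, on $K$, in the ranges given in the abstract.

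Section II collects the tools and Section III defines the problem. The results are stated in Section IV and discussed in Section V. Their proofs are in the Appendix.

## II. PRELIMINARIES

All alphabets and dimensions are finite, and $\log$ is to base two. Expectations over a finite set are uniform unless stated otherwise.

**Definition 1:** *(One-shot mutual informations)* For a state $\rho_{AB}$,
$$I_H^{\epsilon}(A:B)=-\log\min\{\mathrm{Tr}\,T(\rho_A\otimes\rho_B):0\le T\le I,\ \mathrm{Tr}\,T\rho_{AB}\ge1-\epsilon\}.$$
Also, $I_{max}^\eta(A:B)$ is the least $\lambda$ such that $\rho'\le2^\lambda\rho_A\otimes\rho_B$ for some state $\rho'$ within purified distance $\eta$ of $\rho_{AB}$.

**Definition 2:** *(Box average)* Let $\phi$ be a real function on $\Omega_1\times\dots\times\Omega_n$, and let $G_i$ be a multiset in $\Omega_i$. Then $\phi(G_1,\dots,G_n)$ is the average of $\phi$ over $G_1\times\dots\times G_n$, counted with multiplicity.

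**Fact 1:** [16, Theorem 2] A sum of $n$ independent $[0,1]$-valued variables exceeds its mean by $a>0$ or more with probability at most $e^{-2a^2/n}$. The same holds for the lower tail.

**Fact 2:** [16, Theorem 4] The expectation of a continuous convex function of a sample sum is no larger under sampling without replacement than under sampling with replacement.

**Fact 3:** *(Efron–Stein decomposition [17])* A real function on a product probability space is an orthogonal sum $f=\sum_Vf_V$ over sets $V$ of coordinates. The term $f_V$ depends only on the coordinates in $V$ and has mean zero in each of them.

**Lemma 1:** Let $G_1,\dots,G_n$ be independent multisets of fixed sizes, each at least an integer $\kappa\ge1$. Suppose that $G_i$ is a union of independent uniform samples, each drawn from $\Omega_i$ without replacement. Then
$$\mathbb E\,e^{\kappa\phi(G_1,\dots,G_n)}\le(\mathbb E\,e^{\phi})^\kappa .$$

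*Proof:* This is Hoeffding's averaging argument [16, Section 5]. Applying Fact 2 to one sample at a time, we may assume that all elements are drawn independently. Choose $\kappa$ distinct ordered positions in each $G_i$. They define $\kappa$ independent uniform points of the product. The box average is the mean, over all such choices, of the average of $\phi$ at these points. Jensen's inequality gives the claim. ∎

## III. CHANNEL MODEL

A CQ-MA-WTC with $K\ge2$ senders maps $x=(x_1,\dots,x_K)$ to a state $\rho_x^{YZ}$. The receiver Charlie holds $Y$, and the eavesdropper Eve holds $Z$.

**Definition 3:** *(Code)* Sender $i$ has a message $m_i\in\{0,1\}^{R_i}$ and a seed $S_i$ with at most $2^{s_i}$ values, where $R_i$ and $s_i$ are nonnegative integers. The seeds are independent of each other and of the messages. As in [1], $S_i$ is known to sender $i$, Charlie and Eve. Each encoder may also use unlimited private randomness.

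Charlie applies a measurement $\mathcal D_S$ that depends on the seeds. The code specifies reference states $\sigma_S$ on $Z$. As in [1], [6], reliability and secrecy are merged into one quantity:
$$\Delta(m)=\mathbb E_S\,\tfrac12\left\|\mathcal D_S(\rho^{YZ}_{m,S})-|m\rangle\langle m|\otimes\sigma_S\right\|_1. \tag{1}$$
The *average error* is $\mathbb E_m\Delta(m)$, and the *worst-case error* is $\max_m\Delta(m)$. Stated errors are always upper bounds.

Seeds do not improve the average error, since we can fix their best values.

**Definition 4:** *(Cost)* Suppose that a code with lengths $R_i$ is replaced by one with lengths $R_i'$ and seed lengths $s_i$. The cost to sender $i$ is
$$t_i=R_i-R_i'+s_i .$$

Our lower bounds use only two consequences of worst-case error $\epsilon'$. First, Charlie's average decoding error is at most $\epsilon'$. Second, for classical $Z$, every event $E$ and all tuples $m,m'$ satisfy
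$$\left|\Pr(Z\in E\mid m)-\Pr(Z\in E\mid m')\right|\le2\epsilon'. \tag{2}$$
The bounds therefore also apply when reliability is required only on average and secrecy is required in the semantic form (2).

Our upper bounds merge old messages into blocks. Block averages of the error array also appear in [10].

**Lemma 2:** *(Grouping)* Let $f$ be the function (1) of a seedless code. Give sender $i$ a uniform seed. For each seed value, partition its message set into numbered blocks, with a block size that depends only on $i$. Let $G_{i,m}$ be the multiset union, over seed values, of the blocks numbered $m$. There is a code whose messages are the block numbers and for which
$$\Delta(m_1,\dots,m_K)\le f(G_{1,m_1},\dots,G_{K,m_K}).$$
This bound survives the removal of any messages.

*Proof:* Each sender encodes a uniformly random old message from the required block. Charlie runs the old decoder and reports the block numbers, replacing removed numbers arbitrarily. The trace distance is convex and does not increase under this processing. ∎

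The next lemma shows that a code of small cost must contain many small, disjoint blocks.

**Lemma 3:** Let every input alphabet have size $2^R$. Consider a code with lengths $R_i'$, seed lengths $s_i$, and average decoding error $\epsilon'\le1/20$. Put $k_i=2^{R-R_i'+s_i}$. Let $P_{i,m}$ be the input distribution of sender $i$ on message $m$, averaged over its seed.

Then $R_i'\le R$, and there are numbers $e_i\in[0,\epsilon']$ with $\sum_ie_i\le1.03\,\epsilon'$ such that the following holds. Sender $i$ has at least $2^R/(8k_i^2)$ messages $m$ with pairwise disjoint input sets $D_{i,m}$ satisfying
$$|D_{i,m}|\le4k_i,\qquad P_{i,m}(D_{i,m})\ge1-4e_i. \tag{3}$$

*Proof:* Take uniform messages, and let $e_i$ be the error of the best deterministic guess of $M_i$ from $(X_i,S_i)$. The triples $(M_i,X_i,S_i)$ are independent. Charlie can do no better than someone who sees all inputs and seeds, so $\prod_i(1-e_i)\ge1-\epsilon'$. Hence $e_i\le\epsilon'$ and $\sum_ie_i\le-\ln(1-\epsilon')\le1.03\,\epsilon'$. Also, $1-e_i\le2^{R-R_i'}$, which gives $R_i'\le R$.

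Let $D_{i,m}$ contain the inputs for which the guess is $m$ under at least one seed value. Each input lies in at most $2^{s_i}$ of these sets. Over $m$, the mean of $|D_{i,m}|$ is therefore at most $k_i$, and the mean of $1-P_{i,m}(D_{i,m})$ is at most $e_i$. By Markov's inequality, at least half of the messages satisfy (3).

Each such set meets at most $4k_i2^{s_i}$ sets, including itself. A greedy choice gives at least $2^{R_i'-s_i}/(8k_i)=2^R/(8k_i^2)$ disjoint ones. ∎

## IV. MAIN RESULTS

For $0<2\epsilon\le\epsilon'\le1$, define
$$\Psi=\log\frac{R}{\epsilon'\log(\epsilon'/\epsilon)}. \tag{4}$$
We first show that, for fixed $K$, it suffices for every pair of senders to pay $\Psi+O(1)$ between them. We then show that this is necessary. Below, $R_0$ denotes a sufficiently large absolute constant.

***Theorem 1:*** *(Conversion for every CQ-MA-WTC)* Suppose that a code has lengths $R_i\le R$ and average error $\epsilon$, where $R\ge\log(44K)$ and $0<2\epsilon\le\epsilon'\le1$. Choose integers $s_i\ge0$ and $0\le\ell_i\le R_i$ such that
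$$(s_i+\ell_i)+(s_j+\ell_j)\ge\Psi+2\log K+4\qquad(i\ne j). \tag{5}$$
Then there is a code with worst-case error $\epsilon'$, seed lengths $s_i$, and message lengths $\max\{R_i-\ell_i-c,0\}$, where $c=\lceil\log(22K)\rceil$. If $2^{s_i+\ell_i}\ge14K/\epsilon'$ for all $i$, we may take $c=2$.

*Proof:* Appendix A.

*Sketch of proof:* We form random groups of sizes $k_i=2^{s_i+\ell_i}$. Each sender then discards groups by a test that involves no other sender's groups. A box of surviving groups fails with probability exponentially small in a product $k_ik_j$. Hence groups of size about $\sqrt R$ support a union bound over all tuples.

***Theorem 2:*** *(Matching lower bound)* Let $R\ge R_0$, $2\le K\le R$, and $2^{-R/10}\le\epsilon\le\epsilon'/2\le1/100$. There is a classical channel with $R$-bit inputs, output $Y=x$, and a $\binom K2$-bit output $Z$, with the following properties.

1. Uncoded transmission of $R$ bits per sender has average error $\epsilon$.
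2. Every code with worst-case error $\epsilon'$ has costs $t_i=R-R_i'+s_i$ satisfying
$$t_i+t_j\ge\Psi-\log\log K-18\qquad(i\ne j). \tag{6}$$

*Proof:* Appendix B.

*Sketch of proof:* Eve learns which pairs of inputs are edges of a fixed sparse random graph. If two senders pay too little, Lemma 3 gives many small boxes. However the code is designed, one box contains no edges and another gives the edges substantial weight.

**Remark 1:** For fixed $K$, the two theorems determine the region of cost vectors on the worst channel up to an additive constant. The least total cost is $\frac K2\Psi+O(1)$. Up to this constant, a pre-shared bit and a sacrificed message bit are interchangeable. At $\epsilon=2^{-R/10}$ and $\epsilon'=2\epsilon$, the cost is linear in $R$. The PP-QWTC obtained by merging the senders pays at most one bit throughout this range.

For two senders, trivial time sharing, and fixed error and smoothing parameters, the region in [1, Corollary 1] has the form
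$$\begin{aligned}
R_1&\le I_H^{\epsilon_0}(X_1:X_2Y)-I_{max}^\eta(X_1:Z)-O(1),\\
R_2&\le I_H^{\epsilon_0}(X_2:X_1Y)-I_{max}^\eta(X_2:ZX_1)-O(1),\\
R_1+R_2&\le I_H^{\epsilon_0}(X_1X_2:Y)-I_{max}^\eta(X_1:Z)-I_{max}^\eta(X_2:ZX_1)-O(1).
\end{aligned}\tag{7}$$
The position-based region in [1, Theorem 1] has the same form.

***Corollary 1:*** *(Limit on improving the known region)* Fix $\epsilon_0,\eta\in(0,1)$ and $\epsilon'\in(0,1/50]$. For every large $R$, there is a two-sender channel with binary $Z$ for which (7) contains $(R-O(1),R-O(1))$, while every code with worst-case error $\epsilon'$ satisfies
$$R_1'+R_2'\le2R-\log R+s_1+s_2+O(1).$$

*Proof:* Appendix B.

**Remark 2:** In the other direction, Theorem 1 applies to any achievable pair of lengths at most $R$, with fixed average error at most $1/2$. After doubling the error and losing $O(1)$ message bits, the random tables can be replaced by $\frac12\log R+O(1)$ seed bits per sender. Alternatively, the senders can give up that many message bits and use no seeds.

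*Many senders*

The constants in (5) and (6) separate as $K$ grows. A different channel shows that the effects of $K$ and $R$ add.

***Theorem 3:*** *(Lower bound for a growing number of senders)* Let $K\ge2$, $R\ge\max\{R_0,10\log K\}$, and $0<\epsilon<1$. There is a classical channel with $R$-bit inputs and $Y=x$ on which uncoded transmission has average error $\epsilon$. On this channel, every code with worst-case error $1/20$ satisfies
$$\sum_{i<j}2^{-(t_i+t_j)/2}\le C\,\frac{K\log(KR/\epsilon)}{\sqrt R}, \tag{8}$$
where $t_i=R-R_i'+s_i$. Consequently,
$$\frac1K\sum_it_i\ge\log K+\frac12\log R-\log\log\frac{KR}{\epsilon}-C'. \tag{9}$$
The constants $C$ and $C'$ are absolute.

*Proof:* Appendix C.

*Sketch of proof:* Eve sees the outcomes of polynomially many tests. Each test assigns random sign vectors to the inputs and checks whether the transmitted vectors lean in a common direction. Every small block leans slightly in some direction. If the senders pay too little, some message tuple aligns these biases enough to trigger a test.

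**Remark 3:** For fixed errors with $2\epsilon\le\epsilon'\le1/20$, Theorem 1 with $c=2$ costs $\log K+\frac12\log R+O(1)$ per sender. Thus (9) is tight up to its doubly logarithmic term.

With short messages and many senders, the cost can be almost the whole sum rate. The last theorem determines the order of what survives.

***Theorem 4:*** *(Square-root law)*

(a) On any CQ-MA-WTC, suppose that a code has lengths $R_i$ and average error $\epsilon$. Put $A=\sum_iR_i$ and $\|R\|=(\sum_iR_i^2)^{1/2}$, so that $\|R\|\ge\sqrt A$. For $0<\delta\le1-\epsilon$, there is a seedless code with worst-case error $\epsilon+\delta$ and
$$\sum_iR_i'\ge\frac{\delta\|R\|}{32}-\left\lceil\log\frac1\delta\right\rceil .$$

(b) For every $K\ge2$ and $0<\epsilon\le1/4$, there is a classical channel with binary inputs, $Y=x$, and binary $Z$, on which $A=K$ uncoded bits have average error $\epsilon$. On this channel, every code with worst-case error $1/20$ satisfies
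$$\sum_iR_i'\le5\sqrt{K\ln(2/\epsilon)}+\sum_is_i .$$

*Proof:* Appendix D.

The example in (b) rests on a familiar fact from collective coin flipping [18]: order $\sqrt K$ players can control a majority vote.

*Asymptotic analysis*

For $n$ uses of a fixed memoryless channel and fixed average error at most $1/2$, the message lengths are $O(n)$. Theorem 1 protects every tuple with twice the error, without seeds, at a cost of at most $\frac12\log n+O(1)$ bits per sender. In particular, the average and worst-case secrecy capacity regions coincide, in agreement with Cai's theorem [8] for channels without secrecy. Our lower-bound channels are not constructed as tensor powers, and we do not claim that a fixed memoryless channel requires this cost.

## V. DISCUSSION

For one sender, average and worst-case guarantees differ by at most one message bit and a factor of two in the error. For separate senders, the difference can grow with the message length, the required security and the number of senders. We have bounded this growth from both sides. In this respect the PP-QWTC does not describe the CQ-MA-WTC, even on channels where both carry the full input with small average error.

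Two questions remain open. One is whether the doubly logarithmic term in (9) is needed. The other is whether some fixed memoryless channel forces a cost of order $\log n$ at constant error.

## APPENDIX

***Appendix A:*** *(Proof of Theorem 1)*

Make the given code seedless. Let $f$ be its function (1) on $\prod_i\Omega_i$, where $\Omega_i=\{0,1\}^{R_i}$. Then $0\le f\le1$ and $\mathbb Ef\le\epsilon$. Put
$$k_i=2^{s_i+\ell_i},\quad\theta=\ln(\epsilon'/\epsilon),\quad\xi=\epsilon'-\epsilon,\quad\beta=\frac1{10K},\quad\Lambda=2KR\ln2 .$$
Condition (5) implies
$$\frac{K\Lambda}{k_ik_j}\le\frac{\theta\epsilon'}5\qquad(i\ne j). \tag{10}$$

For each sender and each of its $2^{s_i}$ seed values, independently choose a uniformly random numbered partition of $\Omega_i$ into blocks of size $2^{\ell_i}$. The resulting groups $G_{i,m}$ of Lemma 2 have size $k_i$. For every fixed message tuple, they satisfy the assumptions of Lemma 1.

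*Decomposition.* Define
$$F_i(u_1,\dots,u_i)=\mathbb E[e^{\theta f}\mid u_1,\dots,u_i],\qquad h_i=\ln(F_i/F_{i-1}).$$
Then $F_i\ge1$ and $\mathbb E_{u_i}e^{h_i}=1$. By convexity, $F_0\le1+(e^\theta-1)\epsilon\le e^\xi$. Therefore
$$\theta f=\ln F_0+\sum_ih_i\le\xi+\sum_ih_i. \tag{11}$$

*Discarding groups.* For a group $G$ of sender $i$, let
$$W_i(G)=\mathbb E_{u_1,\dots,u_{i-1}}\exp\big(k_ih_i(u_1,\dots,u_{i-1},G)\big).$$
Call $G$ *good* if $W_i(G)\le e^{\beta k_i\xi}$. Lemma 1, applied to coordinate $i$ alone, gives $\mathbb EW_i\le1$. Since $h_i\ge-\ln F_{i-1}$, Jensen's inequality also gives
$$W_i\ge\mathbb EF_{i-1}^{-k_i}\ge F_0^{-k_i}\ge1-k_i\xi .$$
Thus $W_i-1+k_i\xi$ is nonnegative and has mean at most $k_i\xi$. By Markov's inequality, $W_i\le1+\beta k_i\xi$ with probability at least $\beta/(1+\beta)$. So a group is good with probability at least $p=1/(11K)$.

If all $k_i\ge14K/\epsilon'$, then $\beta k_i\xi\ge0.7>\ln2$. In that case, Markov's inequality for $W_i$ lets us take $p=1/2$ instead.

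With probability at least $p/2$, at least a fraction $p/2$ of a given sender's groups are good. These events are independent across senders. They all occur with probability at least $(22K)^{-K}$.

*Controlling every tuple.* Fix a message tuple, write $G_1,\dots,G_K$ for its groups, and fix $i\ge2$. Put $\kappa_i=\min_{j<i}k_j$ and condition on a good $G_i$. Apply Lemma 1 to $\phi=k_ih_i(\,\cdot\,,G_i)$:
$$\mathbb E\exp\big(\kappa_ik_ih_i(G_1,\dots,G_i)\big)\le W_i(G_i)^{\kappa_i}\le e^{\beta\kappa_ik_i\xi}.$$
Hence, except with probability $e^{-\Lambda}$,
$$h_i(G_1,\dots,G_i)\le\beta\xi+\frac{\Lambda}{\kappa_ik_i}. \tag{12}$$
For $i=1$, goodness directly gives $h_1(G_1)\le\beta\xi$.

The probability that (12) fails for some $i$ and some tuple of good groups is at most
$$K2^{KR}e^{-\Lambda}=K2^{-KR}\le K(44K)^{-K}<(22K)^{-K}.$$
We can therefore fix partitions for which every sender has at least a fraction $p/2$ of good groups and (12) holds for all tuples of good groups. By (10)–(12), each such tuple satisfies
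$$\theta f(G_1,\dots,G_K)\le1.1\,\xi+\theta\epsilon'/5 .$$
The ratio $\xi/(\theta\epsilon')=(1-e^{-\theta})/\theta$ decreases in $\theta$, and $\theta\ge\ln2$. So $1.1\,\xi\le1.1\,\theta\epsilon'/(2\ln2)<0.8\,\theta\epsilon'$, and $f(G_1,\dots,G_K)\le\epsilon'$.

Sender $i$ has at least $2^{R_i-\ell_i}p/2\ge2^{R_i-\ell_i-c}$ good groups, and in particular at least one. Lemma 2 gives the required code. ∎

***Appendix B:*** *(Proofs of Theorem 2 and Corollary 1)*

*The channel.* Put
$$p=\epsilon/K^2,\qquad\alpha=25\epsilon'\le1/2,\qquad N=\lceil2^{R/2}\rceil .$$
Include each element of $\{0,1\}^R\times\{0,1\}^R$ in a set $\Gamma$ of *edges*, independently with probability $p$. Charlie receives $x$. For every $i<j$, Eve receives the bit $Z_{ij}$ indicating whether $(x_i,x_j)\in\Gamma$.

We have $p2^R\ge2^{0.9R}/R^2$. By the Chernoff bound, with probability tending to one, every row of $\Gamma$ has density at most $2p$. Uncoded transmission, with the all-zero reference state, then has average error at most $2p\binom K2\le\epsilon$.

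*One box.* For powers of two $k,k'\ge1$, put $n=16kk'$. Call $(k,k')$ *small* if
$$4\alpha n\log(16\alpha/p)\le R/10. \tag{13}$$
Fix a small pair, sets $D,D'$ of sizes at most $4k,4k'$, and nonempty multisets $B,B'$ supported in $D,D'$. Call the box *empty* if $D\times D'$ contains no edge. Call it *heavy* if $\mathbf 1_\Gamma(B,B')\ge\alpha$. We claim that each event has probability at least
$$\pi=2^{-R/5}/R^2 .$$

The box is empty with probability at least $(1-p)^n\ge2^{-2pn}\ge2^{-R/10}$.

For heaviness, give each cell of $D\times D'$ its weight in the average over $B\times B'$. Add dummy cells of weight zero until there are $n$ cells, each independently an edge with probability $p$. Let $b=\lceil2\alpha n\rceil\le n$, and divide the cells into $b$ parts of size at least $n/(2b)$. Each part contains an edge with probability at least
$$1-e^{-pn/(2b)}\ge pn/(4b).$$
If $b=1$, this is at least $p$. If $b\ge2$, then $b\le4\alpha n$, and by (13) all parts contain an edge with probability at least
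$$(p/(16\alpha))^{4\alpha n}\ge2^{-R/10}.$$
In both cases there are at least $b$ edges with probability at least $2^{-R/10}/R^2$.

Given their number, the edges form a uniformly random subset of the cells. If there are at least $b$ of them, their total weight has mean at least $2\alpha$. It never exceeds one, so it is at least $\alpha$ with probability at least $\alpha$. Since $\alpha\ge2^{-R/10}$, the claim follows.

*All families of boxes.* A *$k$-family* is a list of $N$ disjoint sets of size at most $4k$, each supporting a specified multiset of size $8k$. There are at most $2^{12kRN}$ such families.

A $k$-family and a $k'$-family define $N^2$ disjoint boxes, whose edges are independent. For a small pair, the probability that no box is empty or no box is heavy is at most $2e^{-\pi N^2}$.

By (13), $kk'\le R2^{R/10}$, and there are at most $R^2$ small pairs. A union bound gives total failure probability at most
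$$2R^2\exp\left(24R^2\,2^{R/10}N-\frac{2^{3R/10}}{R^2}N\right),$$
which tends to zero. For $R\ge R_0$, we can thus fix $\Gamma$ with the row-density property such that, for every small pair, any two such families contain both an empty box and a heavy box.

*An arbitrary code.* Suppose that (6) fails for some $i<j$. Put $k=2^{t_i}$ and $k'=2^{t_j}$. We have
$$\log(16\alpha/p)=\log(400K^2\epsilon'/\epsilon)\le12\log K\cdot\log(\epsilon'/\epsilon)$$
and $4\alpha n=1600\,\epsilon'kk'$. Since $10\cdot1600\cdot12<2^{18}$, the pair $(k,k')$ is small.

Lemma 3 gives each of the two senders at least $2^{0.8R}/(8R^2)\ge N$ disjoint sets. For each set of sender $i$,
$$\sum_{x\in D_{i,m}}\lfloor16kP_{i,m}(x)\rfloor\ge16k(1-4e_i)-4k\ge8k .$$
So $D_{i,m}$ supports a multiset $B_{i,m}$ of size $8k$ such that $P_{i,m}$ dominates one half of the uniform distribution on $B_{i,m}$. Do the same for sender $j$, and fix the other senders' messages.

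For the messages of an empty box, $\Pr(Z_{ij}=1)\le4(e_i+e_j)\le4.12\,\epsilon'$. For those of a heavy box, $\Pr(Z_{ij}=1)\ge\alpha/4=6.25\,\epsilon'$. This contradicts (2) and proves Theorem 2. ∎

*Proof of Corollary 1.* Use this channel with $K=2$, $\epsilon=\min\{\epsilon'/2,\eta^2/4\}$, and uniform inputs. Testing equality with the components of $Y$ shows that the three $I_H$ terms in (7) are at least $R$, $R$ and $2R$.

Let $\rho'$ have uniform inputs and $Z=0$. Then $\|\sqrt{\rho'}\sqrt\rho\|_1\ge1-\epsilon$ on $X_1X_2Z$, so the purified distance is at most $2\sqrt\epsilon\le\eta$. The row-density property gives $\Pr(Z=0\mid x_1)\ge1/2$ for all $x_1$. Hence $\rho'$ and its marginal show that both $I_{max}^\eta$ terms are at most one. Finally, $\Psi=\log R+O(1)$, so (6) gives the upper bound. ∎

***Appendix C:*** *(Proof of Theorem 3)*

*The channel.* With $C_1$ a large absolute constant, put
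$$d=\lfloor R/4\rfloor,\quad N=4^d,\quad J=\lceil C_1K^5R^2\rceil,\quad\tau=10^6K\sqrt d\,\ln(J/\epsilon).$$
For each test $l\le J$, sender $i$, and input $x_i$, independently choose a uniform vector $u_{l,i}(x_i)\in\{\pm1\}^d$. Let
$$T_l(x)=\sum_{i<j}\langle u_{l,i}(x_i),u_{l,j}(x_j)\rangle .$$
Test $l$ *fires* if $T_l(x)>\tau$. Charlie receives $x$, and Eve learns which tests fire.

For fixed $x$, $T_l(x)$ is a sum of $d$ independent copies of $(H^2-K)/2$, where $H$ is a sum of $K$ uniform signs. For a standard Gaussian $g$ and $0\le\lambda K\le1/2$,
$$\mathbb Ee^{\lambda H^2/2}=\mathbb Ee^{\sqrt\lambda gH}\le(1-\lambda K)^{-1/2}\le e^{(\lambda K+\lambda^2K^2)/2}.$$
Taking $\lambda=1/(2K\sqrt d)$ gives $\Pr(T_l(x)>\tau)\le2e^{-\lambda\tau}\le\epsilon/(4J)$. With probability at least $3/4$, at most a fraction $\epsilon$ of the inputs fire any test. Uncoded transmission then has average error $\epsilon$.

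*Configurations.* A *configuration* consists of:

- a set $\mathcal A$ of senders;
- for each $i\in\mathcal A$, an odd number $n_i\le5K^2R$ and disjoint input sets $D_{i,1},\dots,D_{i,N}$ of size $n_i$;
- one marked point in each of these sets;
- one input $y_i$ for each $i\notin\mathcal A$.

There are $2^{O(K^3R^2N)}$ configurations.

In a given test, the *label* of a set is the coordinatewise majority of its vectors. The labels are independent and uniform on $\{\pm1\}^d$. Given the label $w$, the vector of the marked point has independent coordinates and mean $a_iw$. Here $n_ia_i$ is the mean absolute value of a sum of $n_i$ uniform signs. That sum has second moment $n_i$ and fourth moment at most $3n_i^2$, so Hölder's inequality gives $a_i\ge(3n_i)^{-1/2}$. Put
$$\Phi=\sum_{i<j,\ i,j\in\mathcal A}a_ia_j ,$$
and call the configuration *exposed* if $d\Phi\ge2\tau$.

For each test we define two lists of $N$ tuples. A tuple takes one set from each sender in $\mathcal A$.

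- The *plain list* consists of $(D_{i,m})_{i\in\mathcal A}$ for $m=1,\dots,N$.
- The *aligned list* has $2^d$ slots for each label. By a fixed rule that uses only the labels, each sender puts as many sets as possible into slots of their own label, one set per slot. Its other sets fill the remaining slots.

Neither list depends on the marked points or on $y$. A tuple fires if the test fires on its marked points together with $y$.

*Claim.* With probability greater than $1/2$, every exposed configuration has the following property: averaged over the tests, the fraction of aligned tuples that fire exceeds the fraction of plain tuples that fire by at least $0.9$.

*Step 1: the senders outside $\mathcal A$.* For one test, omit the index $l$ and put
$$v=\sum_{i\notin\mathcal A}u_i(y_i),\qquad T_0=\sum_{i<j,\ i,j\notin\mathcal A}\langle u_i(y_i),u_j(y_j)\rangle .$$
Call the test *regular* if $T_0^2+K\|v\|^2\le300K^2d$. The left side has mean at most $1.5K^2d$, so a test is irregular with probability at most $1/200$.

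There are at most $2^{K(R+1)}$ choices of $(\mathcal A,y)$. By Fact 1, for large $C_1$, with probability at least $0.9$ none of them has more than $J/100$ irregular tests.

*Step 2: one ideal slot.* Fix an exposed configuration. Condition on the vectors of the senders outside $\mathcal A$, and consider a regular test. Draw $w$ uniformly. Given $w$, draw sign vectors $U_i$, $i\in\mathcal A$, with all coordinates independent and with means $a_iw$. The test statistic is
$$T=T_{\mathcal A}+\Big\langle\sum_iU_i,v\Big\rangle+T_0,\qquad T_{\mathcal A}=\sum_{i<j}\langle U_i,U_j\rangle .$$
For every $w$, $T_{\mathcal A}$ has mean $d\Phi$. Expanding around the means and using $(\sum_ia_i)^2\le2\Phi+K$ gives
$$\mathrm{Var}\,T_{\mathcal A}\le d\Big(K\big(\textstyle\sum_ia_i\big)^2+K^2/2\Big)\le d(2K\Phi+1.5K^2).$$
After averaging over $w$, the coordinates of $\sum_iU_i$ are independent, with mean zero and second moment at most $K+2\Phi$. So the middle term of $T$ has second moment at most $(K+2\Phi)\|v\|^2$. By regularity,
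$$\mathbb E(T-d\Phi)^2\le2000(K^2d+Kd\Phi). \tag{14}$$
Since $d\Phi\ge2\tau$, Chebyshev's inequality gives
$$\Pr(T\le\tau)\le2000\left(\frac{K^2d}{\tau^2}+\frac{2K}\tau\right)\le\frac1{100}.$$
For a plain tuple, (14) holds with all $a_i$ replaced by zero. Such a tuple therefore fires with probability at most $1/100$.

*Step 3: one test.* The fraction of slots in which a sender has the wrong label equals the total variation distance between its empirical label distribution and the uniform distribution. Apply Fact 1 to each of the $2^{\sqrt N}$ sets of labels. This fraction exceeds $1/(100K)$ with probability at most $2^{\sqrt N}e^{-2N/(100K)^2}$.

If no sender exceeds that fraction, at least $99\%$ of the slots have the right label for all senders. Given the labels, different slots fire independently, because their sets are disjoint. All labels have equally many slots, so by Step 2 the expected fraction that does not fire is at most $2\%$. Plain tuples are also independent of each other.

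Say that the test *succeeds* if at least $97\%$ of the aligned tuples and at most $2\%$ of the plain tuples fire. By Fact 1, a regular test fails with probability at most
$$K2^{\sqrt N}e^{-2N/(100K)^2}+2e^{-2N/10^4}\le e^{-N/(100K)^2}.$$
The last inequality holds for $R\ge R_0$, because $K^2\le2^{R/5}$ and $\sqrt N\ge2^{R/4-1}$.

*Step 4: all configurations.* Under the conditioning in Step 2, the tests are independent. The probability that more than $J/100$ regular tests fail is at most
$$2^Je^{-NJ/(10^6K^2)}\le e^{-C_1K^3R^2N/(2\cdot10^6)}.$$
For large $C_1$, the sum of this bound over all configurations is below $0.1$. Together with Step 1, with probability at least $0.8$, every exposed configuration has at least $98\%$ successful tests. The average difference in the Claim is then at least $0.98\cdot0.95-0.02>0.9$. This proves the Claim.

Fix vectors for which both the conclusion of the Claim and the average-error bound hold.

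*An arbitrary code.* Given a code with worst-case error $1/20$, put $k_i=2^{t_i}\ge1$ and $\mathcal A=\{i:k_i\le K^2R\}$. For $i\in\mathcal A$, Lemma 3 supplies at least $2^R/(8K^4R^2)\ge N$ disjoint sets. Keep $N$ of them and enlarge them, disjointly, to size $n_i=4k_i+1$. This is possible because $Nn_i\le2^R$. Fix one message for each sender outside $\mathcal A$.

Suppose that $d\Phi\ge2\tau$. Independently draw each marked point from $P_{i,m}$ conditioned on $D_{i,m}$, and each $y_i$ from the input distribution of its fixed message. Every outcome is an exposed configuration with the same lists, so we may average the conclusion of the Claim over these draws. Some test then has two message tuples whose firing probabilities differ by at least $0.9$.

Removing the conditioning changes each probability by at most $4\sum_ie_i<0.21$. A difference of at least $0.48$ remains, contradicting (2). Hence $d\Phi<2\tau$.

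Since $a_i\ge(15k_i)^{-1/2}$, the pairs inside $\mathcal A$ contribute at most $15\Phi<30\tau/d$ to the sum in (8). Every other pair contributes at most $1/(K\sqrt R)$. This proves (8). By the arithmetic–geometric mean inequality, that sum is at least $\binom K2\,2^{-\sum_it_i/K}$, which gives (9). ∎

***Appendix D:*** *(Proof of Theorem 4)*

*Part (a).* We may assume $A\ge1$. Make the code seedless, and let $f$ be its function (1).

First suppose that some $R_i>\delta\|R\|/32$. Let every other sender encode a uniformly random old message. By Markov's inequality, at least a fraction $\delta/(\epsilon+\delta)\ge\delta$ of sender $i$'s messages have conditional mean of $f$ at most $\epsilon+\delta$. Keeping these messages proves the claim.

Now suppose that all $R_i\le\delta\|R\|/32$. Make sender $i$ *active* independently with probability $p_i=\delta R_i/(4\|R\|)$. An active sender chooses a uniformly random partition of its $L_i=2^{R_i}$ messages into $M_i=2^{\lceil R_i/2\rceil}$ equal blocks. An inactive sender uses a single block.

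Let $\Pi_i$ be the orthogonal projection that averages over the blocks, and let $\Pi=\bigotimes_i\Pi_i$. By Lemma 2, the new worst-case error is at most $\epsilon+\|\Pi f-\mathbb Ef\|_\infty$.

Decompose $f$ as in Fact 3. We have $\Pi f_V=0$ unless all senders in $V$ are active, so condition on that event. For $i\in V$, permutation symmetry shows that $\mathbb E\Pi_i$ acts as a scalar on mean-zero functions. Taking the trace shows that this scalar is $(M_i-1)/(L_i-1)\le M_i/L_i$. Thus
$$\mathbb E\|\Pi f_V\|_2^2\le\|f_V\|_2^2\prod_{i\in V}\frac{M_i}{L_i}.$$
The function $\Pi f_V$ is constant on each of $\prod_{i\in V}M_i$ cells of equal probability. So $\|\Pi f_V\|_\infty^2\le\|\Pi f_V\|_2^2\prod_{i\in V}M_i$.

Use $M_i^2\le2L_i$, remove the conditioning, and apply the Cauchy–Schwarz inequality:
$$\mathbb E\|\Pi f-\mathbb Ef\|_\infty\le\sum_{V\ne\emptyset}\|f_V\|_2\prod_{i\in V}(\sqrt2\,p_i)\le\frac12\Big(\prod_i(1+2p_i^2)-1\Big)^{1/2}\le\frac\delta4 .$$
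Here we used $\mathrm{Var}f\le1/4$ and $\sum_i2p_i^2=\delta^2/8$. The worst-case error therefore exceeds $\epsilon+\delta$ with probability at most $1/4$.

The sum of $R_i$ over the active senders has mean $\mu=\delta\|R\|/4$ and variance at most $\mu\max_iR_i\le\mu^2/8$. It falls below $\mu/2$ with probability at most $1/2$. Some outcome thus has the required error and carries at least $\mu/4=\delta\|R\|/16$ bits.

*Part (b).* Put $\tau=\frac12+\sqrt{(K/2)\ln(2/\epsilon)}$ and $H=\sum_ix_i-K/2$. Eve receives $0$ if $H$ is within distance $\tau$ of a multiple of $4\tau$, and $1$ otherwise.

For any independent inputs, Fact 1 gives $|H-\mathbb EH|<\tau-\frac12$ with probability at least $1-\epsilon$. In particular, uncoded transmission has average error $\epsilon$.

Consider a code with worst-case error $1/20$. By Lemma 3, all $R_i'\le1$. If $R_i'=1$ and $s_i=0$, the sender's two input distributions have means that differ by $1-2e_i\ge0.9$, where $e_i$ is the guessing error in the proof of that lemma.

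Suppose that there are at least $5\tau$ such senders. Switch them, one at a time, from the message with smaller mean to the message with larger mean. Then $\mathbb EH$ increases by more than $4\tau$, in steps of at most one. For one tuple, $\mathbb EH$ is within $\frac12$ of a multiple of $4\tau$, so $\Pr(Z=1)\le\epsilon$. For another, it is within $\frac12$ of an odd multiple of $2\tau$, so $\Pr(Z=1)\ge1-\epsilon$. This contradicts (2).

Every other sender has $R_i'\le s_i$. Hence $\sum_iR_i'\le5\tau+\sum_is_i$, and $\tau\le\sqrt{K\ln(2/\epsilon)}$ under our assumptions. ∎
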